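\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Note on the Frequency of Impossibility under Uniform Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $n$ agents rank $n$ objects in a common order and differ only in their ties. Sethuraman and Ye proved that no random assignment mechanism on this domain is ex post efficient, envy-free and weakly strategyproof when $n\ge3$. We determine, for large $n$, how much of the domain this conflict must affect. There is a strategyproof and envy-free mechanism that is ex post efficient at all but an $e^{-\Theta(n)}$ fraction of the profiles, and this rate is optimal up to the constant in the exponent. With ordinal efficiency the situation is reversed: no mechanism is ordinally efficient, envy-free and strategyproof at more than an exponentially small fraction of the profiles. The results hold whenever ties between consecutive objects occur independently with a fixed probability in $(0,1)$.
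\end{abstract}

\section{Introduction}
In the assignment problem, $n$ agents compete for $n$ indivisible objects, and a mechanism uses their reported rankings to choose a lottery over matchings. One would like the lottery to be efficient and envy-free, and truthful reporting to be optimal. These goals are known to conflict. The usual proof lists a few preference profiles and shows that every mechanism fails at one of them. Such a proof does not say whether the failures can be confined to a small part of the domain.

Our starting point is the work of Sethuraman and Ye~\cite{SY} on the \emph{uniform} domain. Here the objects are time-slots, everyone weakly prefers an earlier slot to a later one, and agents differ only in where they are indifferent. If ties occur only after an agent's deadline, the probabilistic serial (PS) mechanism is ordinally efficient, envy-free and strategyproof~\cite{BM02,CM}. Sethuraman and Ye showed that with arbitrary ties and $n\ge3$, even ex post efficiency, envy-freeness and weak strategyproofness are incompatible. Their proof uses two of the $2^{n(n-1)}$ profiles.

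In this note we ask to how many profiles that theorem can be extended. Let each agent strictly prefer each object to the next one independently with a fixed probability $p\in(0,1)$. For $p=1/2$ all profiles are equally likely. We say that a property holds at \emph{almost every} profile if it fails with probability $e^{-\Omega(n)}$. For large $n$ we prove the following.
\begin{itemize}
\item Some mechanism is strategyproof and envy-free everywhere, and ex post efficient at almost every profile. Another is ex post efficient and envy-free everywhere, and weakly strategyproof at almost every profile. Neither depends on $p$ (Theorems~\ref{t:sp} and~\ref{t:eff}).
\item Every mechanism violates ex post efficiency, envy-freeness or weak strategyproofness with probability at least $(p^2(1-p))^n$. So the exponential rate cannot be improved (Theorem~\ref{t:lower}).
\item At almost every profile, any given mechanism violates ordinal efficiency, envy-freeness or strategyproofness. If it always has the first two properties, then at almost every profile $\Omega(n)$ agents can each obtain a strictly dominating allocation by hiding a single tie (Theorem~\ref{t:oe}).
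\end{itemize}
These results concern the exact axioms: the gains from the manipulations in the last item vanish as $n$ grows. In our first mechanism, a formula gives the probability of each indifference class, while the division within classes comes from an existence proof. We make no claim about computing it.

The closest earlier results are worst-case statements. On the strict domain, strategyproofness and envy-freeness rule out ex post efficiency~\cite{BM01,Nes} and even unanimity~\cite{BE,SP}. Basteck and Ehlers~\cite{BE} show that such a mechanism has a profile at which it selects an efficient matching with probability at most $2/n$. Our formula adapts the pairwise exchange mechanisms of Shende and Purohit~\cite{SP} to ties. The new step is the decomposition into efficient matchings, whose existence is NP-complete to decide in general~\cite{AMXY}.

Counting the profiles at which an axiom fails is a familiar idea in voting~\cite{FKN,Xia}. For assignment with strict preferences, Manea~\cite{Man} proved that random priority is ordinally efficient at a vanishing fraction of profiles, and Hosseini, Larson and Cohen~\cite{HLC} measured experimentally how often PS is manipulable. Those two papers study particular mechanisms, whereas our lower bounds apply to all mechanisms. Our setting also differs from the large markets of~\cite{CK,KM}, in which each object has many copies.

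\section{Preliminaries}

\subsection{Model and Definitions}
Agents and objects are both numbered $1,\dots,n$, and all intervals are intervals of integers. The \emph{type} of agent $i$ is a set $B_i\subseteq[1,n-1]$ of \emph{cuts}. She strictly prefers object $k$ to object $k+1$ if $k\in B_i$, and is indifferent between them otherwise. Her indifference \emph{classes} are the intervals $(a,b]$ between consecutive elements of $B_i\cup\{0,n\}$. Let $b_i(k)$ be the largest element of $B_i\cup\{0,n\}$ not exceeding $k$, and put $d_i(k)=k-b_i(k)$. Let $S_k$ be the set of agents with a class ending at $k$, so that $S_n$ contains everyone.

An \emph{assignment} is a doubly stochastic matrix $P$, and a \emph{mechanism} maps each profile $B=(B_1,\dots,B_n)$ to an assignment. For any nonnegative matrix $P$, write
\[
P_{iI}=\sum_{t\in I}P_{it},\qquad F_i(k)=\sum_{t\le k}P_{it},\qquad
\sigma_k(P)=\sum_i\bigl(F_i(k)-F_i(b_i(k))\bigr).
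\]
The \emph{slack} $\sigma_k(P)$ is the amount of the first $k$ objects whose holders would be equally happy with object $k+1$. It is linear in $P$, and every assignment satisfies
\begin{equation}\label{e:slack}
\sum_iF_i(b_i(k))+\sigma_k(P)=k .
\end{equation}

Fix $p\in(0,1)$ and let $q=1-p$. In a random profile the events $k\in B_i$ are independent and have probability $p$. ``Almost every'' means with probability at least $1-e^{-cn}$ for all large $n$, where $c>0$ does not depend on $n$. We freely take union bounds over polynomially many such events with a common $c$. We also use the bounded differences inequality~\cite{McD}: if each of $m$ independent inputs can change $f$ by at most $D$, then $\Pr(|f-\E f|\ge t)\le2\exp(-2t^2/(mD^2))$.

Let $T(h,k)$ be the number of agents with no cut in $[h,k]$, with $T(k+1,k)=n$. Note that $\sum_{h=1}^kT(h,k)=\sum_id_i(k)$ for $k<n$. A profile is \emph{$\eta$-regular} if
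\begin{equation}\label{e:reg}
\sum_{h=1}^k\Bigl|\frac{T(h,k)}n-q^{k-h+1}\Bigr|\le\eta\qquad(1\le k<n).
\end{equation}

\begin{lemma}\label{l:reg}
For fixed $\eta,\delta>0$, almost every profile is $\eta$-regular and has no class with more than $\delta n$ objects.
\end{lemma}
\begin{proof}
A class that long occurs with probability at most $n^2q^{\delta n-1}$. Choose $H$ with $q^{H+1}/p\le\eta/4$. At almost every profile, each term of \eqref{e:reg} with $h>k-H$ is at most $\eta/(4H)$. The other terms sum to at most $\eta/4+\frac1n\sum_i(d_i(k)-H)^+$. These summands are independent, and each is stochastically dominated by a variable with a geometric tail and mean $q^{H+1}/p$. By the Chernoff bound, their average is at most $\eta/2$ at almost every profile.
\end{proof}

We say \emph{regular} for $\eta_0$-regular, where $\eta_0=p^3q/20$. At a regular profile $|S_k|\ge(p-\eta_0)n$ for all $k$, and
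\begin{equation}\label{e:patterns}
|S_k\cap S_{k+1}|\ge(p^2-2\eta_0)n,\qquad |S_k\setminus S_{k+1}|\ge(pq-\eta_0)n\qquad(1\le k\le n-2).
\end{equation}

\subsection{Desirable Properties}
For agent $i$, one allocation \emph{dominates} another if its cumulative probability is at least as large at every $k\in B_i$. It \emph{strictly dominates} if, in addition, one of these inequalities is strict.

\paragraph{Efficiency.} An assignment is \emph{ordinally efficient} if no assignment dominates it for all agents and strictly for some agent. It is \emph{ex post efficient} if it is a convex combination of Pareto efficient matchings. The first property implies the second.

\paragraph{Envy-Freeness.} An assignment is \emph{envy-free} if $F_i(k)\ge F_j(k)$ for all $i,j$ and all $k\in B_i$. The extended probabilistic serial (EPS) mechanism of Katta and Sethuraman~\cite{KS} is ordinally efficient and envy-free at every profile.

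\paragraph{Strategyproofness.} A mechanism is \emph{strategyproof at $B$} if each agent's allocation at $B$ dominates every allocation that she can obtain by changing her own report. It is \emph{weakly strategyproof at $B$} if no agent can obtain an allocation that strictly dominates her allocation at $B$. When no profile is named, a property is required at all profiles.

\medskip
We need one fact about each efficiency notion. Partition the objects into intervals, called \emph{blocks}. A matrix \emph{fits} the partition if, whenever $P_{ik}>0$, the class $(a,b]$ of $i$ and the block $(l,r]$ that contain $k$ satisfy $a\le l$ and $b\le r$.

\begin{lemma}\label{l:fit}
An assignment that fits some partition is ex post efficient.
\end{lemma}
\begin{proof}
By the Birkhoff--von Neumann theorem, it is a convex combination of matchings that fit the partition. Consider a change to such a matching that hurts nobody. Since $b\le r$, the agents in the first block must stay there, and they fill it. By induction every agent stays in her block. Since $a\le l$, nobody gains.
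\end{proof}

\begin{lemma}\label{l:level}
Suppose $S_k\cap S_{k+1}\ne\emptyset$ for $1\le k<n$. Let $P$ be ordinally efficient and envy-free, and put $M(k)=\max_iF_i(k)$. Then $M$ is nondecreasing, $M(k)\ge k/n$, and $F_i(k)=M(k)$ for $i\in S_k$. Moreover,
\begin{enumerate}
\item[(a)] if $M(k)<M(k+1)$, then $\sigma_k(P)=0$;
\item[(b)] $M(k)-M(k-1)\le1/|S_k|$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first assertions are immediate, as is (a) for $k=0$. If $k\ge1$ and $M(k)<M(k+1)$, an agent $i\in S_k\cap S_{k+1}$ holds some of object $k+1$. If also $\sigma_k(P)>0$, another agent holds some of an object $t\le k$ that she ties with $k+1$. Swapping small amounts helps $i$ and hurts nobody, which proves (a).

For (b) we may assume $M(k-1)<M(k)$, so that $\sigma_{k-1}(P)=0$. Comparing \eqref{e:slack} at $k-1$ and at $k$ gives $\sum_{i\in S_k}(M(k)-M(b_i(k-1)))\le1$. Each term is at least $M(k)-M(k-1)$.
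\end{proof}

\subsection{The Exchange Assignments}
For $1\le k<n$ define
\[
G_i(k)=\frac kn+\frac{|\{j\ne i:k\notin B_j\}|}{2n^2}.
\]
An \emph{exchange assignment} is an assignment with $F_i(k)\le G_i(k)$ for all $i$ and $k$, and with equality whenever $k\in B_i$.

One always exists, by pairwise trades in the manner of~\cite{SP}. Start from equal division. For every $k<n$, $i\in S_k$ and $j\notin S_k$, let $i$ take $1/(2n^2)$ of object $k$ from $j$ in return for the same amount of object $k+1$. No entry loses more than $1/n$, and the trades made for $k$ change cumulative probabilities only at $k$.

\emph{Every mechanism that selects exchange assignments is strategyproof and envy-free.} It is strategyproof because $G_i$ does not depend on $B_i$. It is envy-free because $G_i(k)\ge G_j(k)$ whenever $k\in B_i$. We may therefore use the choice among exchange assignments to pursue efficiency.

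\section{Main Results}
We first show that the impossibility of~\cite{SY} can be confined to exponentially rare profiles. We then show that it cannot be confined further, and that under ordinal efficiency it covers almost the whole domain.

\subsection{Possibility at Almost Every Profile}
The following lemma will repair row and column sums using small entries. Call a class \emph{$K$-wide} if it has at least $K$ objects or contains object $1$.

\begin{lemma}\label{l:route}
For each $K\ge2$ there is a constant $C_K\ge2$ with the following property. Fix an agent $z$ and a map $r$ from objects to objects with $k\le r(k)<k+K$. For almost every choice of the other agents' types, uniformly in $r$, the following holds. Given any numbers $\alpha_i$ $(i\ne z)$ and $\beta_k$ in $[\frac12,\frac32]$ with equal totals, there is a matrix $Z$ with row sums $\alpha_i$, column sums $\beta_k$ and entries in $[0,C_K/n]$, such that $Z_{ik}>0$ only if $i$ has a $K$-wide class ending at $r(k)$.
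\end{lemma}
\begin{proof}
Join $i\ne z$ to $k$ if $i$ has such a class. Each edge is present with probability at least $\rho=pq^{K-1}$, and adding or deleting one cut changes at most $2K$ edges. Put $\gamma=\rho/12$, and let $E(U,V)$ count the edges between a set $U$ of agents and a set $V$ of objects. By bounded differences, at almost every profile all degrees are at least $\rho n/2$, and $E(U,V)\ge\rho\gamma^2n^2/2$ whenever $|U|,|V|\ge\gamma n$. For the latter, each of at most $4^n$ pairs fails with probability $e^{-\Omega(n^2)}$.

By the max-flow min-cut theorem, it suffices to show that $C_KE(U,V)/n\ge\Delta$ whenever
\[
\Delta:=\alpha(U)-\beta(V^c)=\beta(V)-\alpha(U^c)>0 .
\]
If $|U|<\gamma n$, then $|V^c|<3\gamma n=\rho n/4$, so $E(U,V)\ge|U|\rho n/4\ge\Delta\rho n/6$. The case $|V|<\gamma n$ is symmetric. Otherwise $E(U,V)\ge\Delta\rho\gamma^2n/3$, since $\Delta\le3n/2$. Thus $C_K=3/(\rho\gamma^2)$ works.
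\end{proof}

\begin{proposition}\label{p:main}
There is $\delta=\delta(p)>0$ such that almost every profile has an ex post efficient exchange assignment, and still has one after any single agent changes to any type whose classes have at most $\delta n$ objects.
\end{proposition}
\begin{proof}
We mix three kinds of efficient lotteries. The first fills each class of an auxiliary random type with agents who share that class, and produces slightly less than the required slack. The second supplies the missing slack exactly. The third gives out all remaining probability without creating slack. Reserving a flexible part to correct an approximate construction is an idea borrowed from the absorption method in combinatorics.

Set
\[
\mu=\frac{p^2}{64C_2},\qquad\varepsilon=\frac{p\mu}{12},\qquad\lambda=\frac p2+\varepsilon .
\]
Choose $K\ge2$ so that $\tau:=\frac1p\sum_{\ell>K}\ell^2q^{\ell-1}\le\varepsilon$. Then choose $\eta$ sufficiently small, and put $\delta=p\eta^3/4$. The constants in $O(\eta)$ depend only on $p$ and $K$.

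By a union bound we may fix the agent $z$ who changes her type, possibly to the same type. Start from a profile as in Lemma~\ref{l:reg}. The change alters the sum in \eqref{e:reg} by at most $\delta$. So the new profile, to which the notation now refers, is $2\eta$-regular. All further conditions imposed on the profile will concern only the agents other than $z$.

\paragraph{The target.}
Put $\theta_0=\theta_n=0$, and $\theta_k=T(k,k)/(2n)=q/2+O(\eta)$ for $1\le k<n$. An exchange assignment gives an agent with class $I=(a,b]$ the probability
\[
x_I=(|I|+\theta_b-\theta_a)/n
\]
of that class. Let $w_k=q+\dots+q^k$, which lies in $[q,1/p]$. By \eqref{e:slack} and \eqref{e:reg}, the slack at $k\in[1,n-1]$ must be
\begin{equation}\label{e:target}
\sigma_k^*=\frac1n\sum_i\bigl(d_i(k)-\theta_{b_i(k)}\bigr)
=w_k-\frac q2(1-q^k)+O(\eta)=\Bigl(1-\frac p2\Bigr)w_k+O(\eta).
\end{equation}

\paragraph{Step 1: random blocks.}
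Draw a random type $\pi$ and a fair coin, independently of the profile. The blocks are the classes of $\pi$ with at most $K$ objects, together with the single objects of its longer classes. Let $J_k$ be the class of $\pi$ containing $k$. Define a set $\mathcal E_k$ of eligible types as follows.
\begin{itemize}
\item If $|J_k|>K$, take the types with a class ending at $k$.
\item If $|J_k|\le K$, $k=n$ and the coin shows heads, take the types whose last class contains $J_n$.
\item Otherwise, take the types that have $J_k$ as a class.
\end{itemize}
For $i\ne z$ put
\[
A_{ik}=\frac{\mathbf 1[B_i\in\mathcal E_k]}{n\Pr(\mathcal E_k)},
\]
where $\Pr(\mathcal E_k)\ge p^2q^{K-1}$ is the probability that a random type is eligible. These rows fit the blocks.

Fix the draw and regard the profile as random. Each row sum of $A$ has mean $1$ and each column sum has mean $1-1/n$. One cut affects at most $2K$ entries. Hence at almost every profile all these sums are within $\eta$ of $1$, and the conclusion of Lemma~\ref{l:route} holds with $r(k)$ the end of the block containing $k$. The bound is uniform in the draw. By Markov's inequality, almost every profile is therefore such that these statements hold with probability at least $1-\eta$ over the draw. Fix such a profile. From now on, $\E$ refers to the draw.

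For each class $I=(a,b]$ of $z$ with $b<n$, let $\chi_I$ indicate that $\pi\cup\{0\}$ meets $[a,b-1]$. Give $z$ the amount $|I|\chi_I/(n\E\chi_I)$ of object $b$, and give her nothing else. This row fits the blocks. The $\chi_I$ are independent with means at least $p$. So the entries are at most $\delta/p$, and their sum has mean in $[1-\delta,1]$ and variance at most $\delta/p$. By Chebyshev's inequality, the sum is within $\eta$ of $1$ with probability at least $1-\eta$.

Call the draw \emph{good} if it satisfies the conditions of the last two paragraphs, which happens with probability at least $1-2\eta$. For a good draw, normalize the row of $z$ to sum to $1$, and multiply the other rows by $1-8\eta$. The entries of $z$ are at most $2\eta$. Every other row, and every column, now falls short of $1$ by an amount in $[5\eta,9\eta]$. By Lemma~\ref{l:route} we can add a matrix $8\eta Z$ to obtain an assignment. This assignment fits the blocks, because a $K$-wide class ending at the end of a block contains that block.

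Let $R$ be the expectation of this assignment, conditional on a good draw. By Lemma~\ref{l:fit}, $R$ is ex post efficient. The entries of $nA$ and $nZ$ are bounded in terms of $p$ and $K$, so
\[
nR_{ik}=n\E A_{ik}+O(\eta)\qquad(i\ne z).
\]
Agent $z$ receives only the final objects of her classes, nothing from her last class, and at most $(1+O(\eta))|I|/n$ from any other class $I$.

We now compute $\E A$. Let $I$ be a class of $i\ne z$ and let $k\in I$. Since $\pi$ is distributed as a random type,
\begin{equation}\label{e:mean}
n\E A_{ik}=\mathbf 1[|I|\le K]+\mathbf 1[k\in B_i]\,\frac{\Pr(|J_k|>K)}p\qquad(k<n).
\end{equation}
The second term is at most $\tau$, because $\Pr(|J_k|=\ell)\le\ell q^{\ell-1}$. For $k=n$ and $\ell\le K$, the event $|J_n|=\ell$ has probability $pq^{\ell-1}$, and on heads $\Pr(\mathcal E_n)=q^{\ell-1}$. Hence $n\E A_{in}\le\frac12+\frac p2|I|+\tau$. In summary,
\[
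\begin{array}{lll}
n\notin I:&nx_I\ge|I|-O(\eta),&n\E A_{iI}\le|I|+\tau;\\[3pt]
n\in I:&nx_I\ge|I|-\frac q2-O(\eta),\quad&n\E A_{iI}\le(1+\frac p2)|I|-\frac12+\tau .
\end{array}
\]
Since $1-\lambda\le1-p/2$ and $(1-p/2)/2\ge q/2$, both cases give
\begin{equation}\label{e:room}
n\bigl(x_I-(1-\lambda)R_{iI}\bigr)\ge\Bigl(\frac{p^2}4-\tau-O(\eta)\Bigr)|I|\ge\frac{p^2}{16}|I| .
\end{equation}
The same bound holds for every class of $z$ other than her last.

Next consider the slack of $R$ at $k$. Agent $z$ contributes nothing. Every positive entry of another row of $R$ or $\E A$ is fewer than $K$ places from the end of its class, so only the objects in $(k-K,k]$ contribute. By \eqref{e:mean},
\[
\sigma_k(R)=\frac1n\sum_{i\ne z}d_i(k)\,\mathbf 1[\text{the class of $i$ containing $k$ has at most $K$ objects}]+O(\eta).
\]
In a random profile these summands are independent, are bounded by $K$, and have mean in $[w_k-\tau,w_k]$. So at almost every profile $w_k-\tau-O(\eta)\le\sigma_k(R)\le w_k+O(\eta)$ for all $k<n$. By \eqref{e:target}, the missing slack $g_k=\sigma_k^*-(1-\lambda)\sigma_k(R)$ satisfies
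\[
0\le\varepsilon w_k-O(\eta)\le g_k\le\varepsilon w_k+\tau+O(\eta)\le\frac{3\varepsilon}p=\frac\mu4 .
\]

\paragraph{Step 2: the missing slack.}
Fix a parity. Let $s_k=g_k/\mu\le1/4$ for the $k\in[1,n-1]$ of that parity, and $s_k=0$ for all other $k\in[0,n]$. The blocks are the pairs $\{k,k+1\}$ for $k\in[1,n-1]$ of that parity, and any remaining single objects.

Call a class of $z$ usable unless it is her last class or consists only of the second object of a pair. The usable classes cover at least $n/2-\delta n\ge n/3$ objects. Divide one unit among them in proportion to their sizes, placing each share on the final object of the class. This gives a row $(Q_{zk})$ that fits the blocks, with $Q_{zI}\le3|I|/n\le3\delta$.

For the other rows, apply Lemma~\ref{l:route} with width $2$, the identity map, $\alpha_i=1$ and
\[
\beta_k=1-s_k+s_{k-1}-Q_{zk}.
\]
In each pair $\{k,k+1\}$, move a total of $s_k$ from column $k+1$ to column $k$ within these rows. An agent with a positive entry in column $k+1$ has a class that ends at $k+1$ and contains $k$. The result is therefore an assignment $Q$ that fits the blocks, with $\sigma_k(Q)=s_k$ for all $k$. Its entries outside row $z$ are at most $2C_2/n$.

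Let $Q^0$ and $Q^1$ be the assignments for the two parities, and put $X=\mu(Q^0+Q^1)$. Then $\sigma_k(X)=g_k$. Also $nX_{ik}\le p^2/16$ for $i\ne z$, and $nX_{iI}\le p^2|I|/16$ for every class of every agent.

\paragraph{Step 3: the remainder.}
For each class $I=(a,b]$ of each agent $i$, put
\[
Y_{ib}=x_I-(1-\lambda)R_{iI}-X_{iI},
\]
and let the other entries of $Y$ be zero. These entries are nonnegative by \eqref{e:room}, and because nothing is subtracted for the last class of $z$. Define
\[
P=(1-\lambda)R+\mu Q^0+\mu Q^1+Y .
\]
The class totals of $P$ are the $x_I$, so its rows sum to $1$. Since $Y$ has no slack, $\sigma_k(P)=\sigma_k^*$. It follows that $\sum_iF_i(k)=k$ for every $k$, so $P$ is an assignment. Consequently all rows and columns of $Y$ sum to $\lambda-2\mu>0$. As $Y$ fits the partition into single objects, Lemma~\ref{l:fit} shows that $P$ is a convex combination of four ex post efficient assignments.

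It remains to check that $F_i(k)\le G_i(k)$ when $k\notin B_i$ and $1\le k<n$. If $t$ is not the final object of its class for $i$, then $Y_{it}=0$, and \eqref{e:mean} gives
\[
nP_{it}\le1-\lambda+\frac{p^2}{16}+O(\eta)\le1-\frac p4 .
\]
(For $i=z$ this entry is zero.) With $a=b_i(k)<k$, and for large $n$, we obtain
\[
nF_i(k)\le a+\theta_a+(k-a)\Bigl(1-\frac p4\Bigr)\le k+\theta_a-\frac p4\le k+\theta_k-\frac1{2n}=nG_i(k).\qedhere
\]
\end{proof}

\begin{theorem}\label{t:sp}
There is a strategyproof and envy-free mechanism on the uniform domain that, for every fixed $p\in(0,1)$, is ex post efficient at almost every profile.
\end{theorem}
\begin{proof}
Select an ex post efficient exchange assignment if there is one, and any exchange assignment otherwise. The claim follows from Section~2.3 and Proposition~\ref{p:main}.
\end{proof}

On the exceptional profiles we may instead keep efficiency and give up incentives.

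\begin{theorem}\label{t:eff}
There is an ex post efficient and envy-free mechanism on the uniform domain that, for every fixed $p\in(0,1)$, is weakly strategyproof at almost every profile.
\end{theorem}
\begin{proof}
Select an ex post efficient exchange assignment if there is one, and an EPS assignment otherwise. Almost every profile $B$ is regular, satisfies Proposition~\ref{p:main}, and has no class with more than $\delta n/2$ objects. At such a profile, agent $i$ receives cumulative probability $G_i(k)\ge k/n$ at each of her cuts. No report leading to an exchange assignment gives her more.

Any other report contains a class $(a,b]$ with $b-a>\delta n$ and leads to an EPS assignment. Let the notation refer to this outcome and to the reported profile. For large $n$, changing one type preserves $S_k\cap S_{k+1}\ne\emptyset$ and $|S_k|\ge pn/2$. So \eqref{e:slack}, \eqref{e:reg} and Lemma~\ref{l:level}(b) give
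\[
k\le nM(k)\le k+\sum_j\bigl(M(k)-M(b_j(k))\bigr)\le k+1+\frac2{pn}\sum_{j\ne i}d_j(k)\le k+D,
\]
where $D=1+4/p^2$.

The true classes of $i$ are short, so she has a true cut $k$ with $a+D<k<b-D$. Then $M(k)<M(b)$, and by Lemma~\ref{l:level}(a) the slack vanishes at some $h\in[k,b)$. Thus $i$ receives nothing from $(a,h]$, and
\[
F_i(k)=M(a)\le(a+D)/n<k/n .
\]
The new allocation does not dominate her truthful one.
\end{proof}

The trades in Section~2.3 are small, but they are needed. Equal division is also strategyproof and envy-free, and no rearrangement within classes makes it efficient at a typical profile.

\begin{proposition}\label{p:ed}
For fixed $p\in(0,1)$, with probability tending to $1$, no ex post efficient assignment gives every agent probability $|I|/n$ of each of her classes $I$.
\end{proposition}
\begin{proof}
Given a Pareto efficient matching, divide the objects into blocks at the zeros of its slack. Suppose an agent holds object $k$, in her class $(a,b]$ and in the block $(l,r]$. Then $b\le r$ because $\sigma_r=0$. We claim that $a\le l$. Draw an arc from each object to every object that its holder weakly prefers. If $\sigma_h>0$, there is a path from $h$ to $h+1$. So if $a>l$, there is a path from $a$ to $k$, and the strict arc from $k$ to $a$ closes an improving cycle.

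Summing over the assigned classes now gives $\sum(a+b)\le\sum_{(l,r]}(r-l)(r+l)=n^2$, with equality only if each assigned class is its block. Under the class probabilities $|I|/n$, the expected value of $\sum(a+b)$ is exactly $n^2$. Hence every class $I$ of every agent would have to be shared by at least $|I|$ agents.

Choose $\ell=\Theta(\log n)$ with $\sqrt{\log n}\le npq^{\ell-1}\le\sqrt{\log n}/q$. The number of agents whose first class is $[1,\ell]$ is binomial with mean $npq^{\ell-1}$. With probability tending to $1$, it is positive and less than $\ell$.
\end{proof}

\subsection{Impossibility Results}
We first show that the exponential rate in Theorems~\ref{t:sp} and~\ref{t:eff} is the best possible. For $n=3$, the pair of profiles below is that of Sethuraman and Ye, up to the names of the agents. Their extension to larger $n$ prescribes $\Theta(n^2)$ comparisons, whereas ours prescribes only $O(n)$.

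\begin{theorem}\label{t:lower}
Let $n\ge3$. With probability at least $(p^2q)^n$, any given mechanism violates ex post efficiency, envy-freeness or weak strategyproofness at a random profile.
\end{theorem}
\begin{proof}
Suppose that agent $1$ has a cut at $1$ but not at $2$, and that agents $3,\dots,n$ have cuts at both. Their later cuts are arbitrary. Complete the profile in two ways: agent $2$ has type $\{2\}$ in $B$, and type $\{1,2\}$ in $B'$. Assume that the mechanism is ex post efficient and envy-free at both.

At either profile, agent $1$ never holds object $2$ in an efficient matching, since she could swap with the holder of object $3$. Likewise, at $B$ agent $2$ never holds object $1$. By envy-freeness, agent $1$ receives $1/(n-1)$ of object $1$ at $B$ and $1/n$ at $B'$. The other agents receive equal totals from the rest of the first two objects. So agent $2$ obtains her top class $\{1,2\}$ with probability
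\[
\frac{2-1/(n-1)}{n-1}\quad\text{at }B,\qquad\qquad\frac{2-1/n}{n-1}\quad\text{at }B'.
\]
The second number is larger, so weak strategyproofness fails at $B$.

The mechanism thus fails at a member of each pair $\{B,B'\}$, and these pairs are disjoint. The failures have total probability at least $pq\cdot p^{2(n-2)}\cdot\min(p,q)\,pq^{n-3}\ge(p^2q)^n$.
\end{proof}

We turn to ordinal efficiency. Sethuraman and Ye observed that ordinal efficiency and envy-freeness need not determine the agents' class probabilities. At a regular profile they do so for all classes ending by $n-L$, where $L=\lceil2/p\rceil$.

\begin{lemma}\label{l:rigid}
At a regular profile, every ordinally efficient and envy-free assignment satisfies $0=M(0)<M(1)<\dots<M(n-L)$ and
\begin{equation}\label{e:rec}
|S_k|\,M(k)+\sum_{j\notin S_k}M(b_j(k))=k\qquad(1\le k\le n-L).
\end{equation}
\end{lemma}
\begin{proof}
Lemma~\ref{l:level} applies by \eqref{e:patterns}. Call $k$ a \emph{step} if $k=n$ or $M(k)<M(k+1)$. Zero is a step, and the slack vanishes at every step. By \eqref{e:slack}, it suffices to show that every $k\le n-L$ is a step.

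Let $l<r$ be consecutive steps with $t=r-l\ge2$, so that $M$ is constant on $(l,r]$. Give agent $i$ the weight $M(l+1)-M(b_i(l))$. For $0\le j<n-l$, let $W_j$ be the total weight of the agents with no cut in $(l,l+j]$. Writing $m_h=M(h)-M(h-1)\le2/(pn)$, we have
\[
W_j=\sum_{h=1}^{l+1}m_hT(h,l+j).
\]
Put $V=n\sum_{h=1}^{l+1}m_hq^{l+1-h}$ and $\xi=p^2/10$. Regularity gives $|W_j-q^jV|\le\xi$.

Comparing \eqref{e:slack} at $l$ and at $l+1$ gives $W_0-W_1\le1$, so $pV\le1+2\xi$. Comparing it at $l$ and at $r$ gives $t\le W_0\le V+\xi\le2/p$. If $r<n$, the same comparison gives $t=W_0-W_t$. Since $(1-q^t)/p=1+q+\dots+q^{t-1}\le t-p$, we would have
\[
t\le(1-q^t)V+2\xi\le(t-p)(1+2\xi)+2\xi\le t-p+6\xi/p<t .
\]
So only the final gap between steps can exceed $1$, and its length is at most $L$.
\end{proof}

\begin{theorem}\label{t:oe}
For each fixed $p\in(0,1)$ there is $c>0$ such that the following hold on the uniform domain for all large $n$.
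\begin{enumerate}
\item[(a)] For every mechanism, the probability that it is ordinally efficient, envy-free and strategyproof at a random profile is at most $e^{-cn}$.
\item[(b)] For every ordinally efficient and envy-free mechanism, with probability at least $1-e^{-cn}$, at least $cn$ agents can each obtain a strictly dominating allocation by reporting one extra cut.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $2\le k\le n-L$, and let $B$ and $B'$ be regular profiles that differ only in the type of agent $i$. Suppose that $B_i$ and $B_i'$ agree on $[1,k-2]$, that both contain $k$, and that $k-1\in B_i'\setminus B_i$. Let $M$ and $M'$ come from ordinally efficient and envy-free assignments at these profiles. The sets $S_h$ and the function $b_i$ will refer to $B$.

By \eqref{e:rec}, $M$ and $M'$ agree up to $k-2$, and
\[
(|S_{k-1}|+1)\,M'(k-1)=|S_{k-1}|\,M(k-1)+M(b_i(k-1)).
\]
Since $M$ is strictly increasing in this range, $M'(k-1)<M(k-1)$. Applying \eqref{e:rec} at $k$, and then \eqref{e:patterns}, gives
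\begin{equation}\label{e:gain}
M'(k)-M(k)=\frac{|S_{k-1}\setminus S_k|}{|S_k|}\bigl(M(k-1)-M'(k-1)\bigr)>0 .
\end{equation}

(a) Fix the types of agents $2,\dots,n$. Let $\mathcal F$ be the set of types of agent $1$ for which the profile is regular and the mechanism has all three properties. Reveal her cuts in pairs $\{k-1,k\}$, for even $k\le n-L$. Whatever has been revealed before, the two continuations ``$k$ only'' and ``both $k-1$ and $k$'' cannot both be completed to members of $\mathcal F$. Otherwise \eqref{e:gain} would contradict strategyproofness at the first member. Therefore
\[
\Pr(B_1\in\mathcal F)\le\bigl(1-p\min(p,q)\bigr)^{\lfloor(n-L)/2\rfloor}.
\]
Irregular profiles add an exponentially small probability.

(b) Adding one cut changes the probability of a profile by the factor $p/q$. By Lemma~\ref{l:reg} and a union bound, almost every profile is regular and remains so after any one cut is added. Put $k=n-L$. An agent has her largest cut at $k$ and no cut at $k-1$ with probability $pq^L$, so almost every profile has at least $pq^Ln/2$ such agents. If one of them adds the cut $k-1$, her cumulative probability is unchanged at each of her earlier cuts. By \eqref{e:gain}, it strictly increases at $k$.
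\end{proof}

The exponential rate in part (a) is also the best possible. Group the profiles by the symmetric difference of their $n$ types. One group has probability at least $2^{1-n}$. Use EPS on this group and equal division elsewhere. Every misreport leaves the group, and an envy-free allocation dominates equal division, so all three properties hold throughout the group.

Finally, envy-freeness in Theorem~\ref{t:oe} cannot be weakened to equal treatment of equals, the fairness notion in the second theorem of~\cite{SY}. At almost every profile no two agents have the same type. Serial dictatorship, adapted to ties~\cite{Sve}, is efficient and strategyproof, and at those profiles it treats equals equally because there are none.

\end{document}
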